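# One Ordering for All Convex Gains: Tight Bounds for Source Selection by Marginalism

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Dong, Saha and Srivastava proposed choosing data sources to maximize profit, the gain from the fused data minus the cost of the sources. Fusion accuracy does not have diminishing returns, and their search heuristic has no guarantee. We give tight guarantees when the gain is a convex (for example, linear) function of recall and there is no hard budget. Sources may have arbitrary costs, overlapping coverage and item-dependent accuracies. They may also copy from each other. We assume that the accuracies and the copying are known.

For a class of fusion models that includes Bayes-optimal fusion with any false-value distribution, we compute a single ordering of the sources in randomized time polynomial in the input size and $1/\delta$. For every nondecreasing convex gain, the best prefix of this ordering is at least as profitable as any selection would be if its recall fell by $\delta$ and its cost grew by a factor $O(\log r\cdot\log(1/\delta))$. Here $r$ bounds the number of independent observations of one item. Unless NP = RP, this factor is optimal for the class up to a constant.

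For Bayes-optimal fusion of sources that favor the truth by a fixed margin, the optimal factor is $\Theta(\log(1/\delta)\log\log(1/\delta))$. It is $\Theta(\log(1/\delta))$ if, in addition, no source copies and the false-value probabilities are bounded below.

## 1. INTRODUCTION

### 1.1 Motivation

An aggregator must decide which sources to buy before it can fuse their data. Dong, Saha and Srivastava [9] argued that it should fix neither a budget nor a quality target in advance, and should instead maximize gain minus cost. They named this problem MARGINALISM, showed that greedy selection can be arbitrarily bad, and solved it heuristically. Their work leaves a basic question open: how much profit can an efficient method guarantee?

For coverage, the theory of submodular functions answers this question [4, 20]. That theory does not apply to the accuracy of fused data, because evidence from different sources can be complementary.

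EXAMPLE 1.1. *An item has two equally likely values. A free source reports the true value with probability $3/4$. Two paid sources each report it with probability $2/3$, and all three are independent. One paid source can never outweigh the free one, so buying it changes nothing. Buying both raises the accuracy from $3/4$ to $7/9$.* □

Across many items, a source complements some sources and duplicates others. Its marginal gain then says little about whether it belongs in a good selection.

### 1.2 Marginalism along one ordering

The simplest way to apply Marginalism is to order the sources, plot gain against cost, and stop at the most profitable point. We show that, for convex gains, this procedure has the best possible worst-case guarantee up to a constant factor, provided the ordering is chosen correctly. The ordering does not depend on the gain function.

For instance, suppose the gain is $\gamma$ times the recall, an optimal selection costs $C^*\in(0,\gamma/2]$, and no item has more than $r$ providers. In time polynomial in the input size and $\gamma/C^*$, we obtain an ordering whose best prefix has profit at least

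$$\mathrm{OPT}-O\big(\log r\cdot\log(\gamma/C^*)\big)\cdot C^*.$$

Apart from a logarithm, the loss scales with the cost of the data and not with its value. The prefix is therefore asymptotically optimal when OPT is large compared with this loss.

### 1.3 Challenges

First, independent rounding of a fractional selection destroys complementarity. Suppose each paid source in Example 1.1 is selected to extent $q$. This may represent buying both with probability $q$, but independent rounding obtains both with probability only $q^2$. Our remedy is to scale the whole solution by about $1/q$ with probability about $q$. Each scale adds only a constant multiple of the cost in expectation, and $O(\log(1/\delta))$ scales suffice.

Second, we cannot approximate the gain within a constant factor, since the resulting loss could far exceed the cost. We need a random selection that is at least as accurate on an item as the unknown optimum.

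Third, the value of the rounded solution is not concave in the fractional solution, so its gradient certifies nothing. We need a substitute for the gradient.

### 1.4 Our contributions

First, we identify two properties of a fusion model that suffice for source selection, and call models that have them *regular*. Bayes-optimal fusion is regular for every prior and every false-value distribution (Section 3).

Second, for regular models we give a linear condition under which a random selection is likely to be at least as accurate as a given one. From it we derive prices that serve as a gradient (Section 4).

Third, we construct the ordering and prove matching lower bounds (Sections 5 and 6). Table 1 lists the results. The lower bounds apply to all polynomial-time algorithms, whether or not they produce an ordering.

**Table 1: Optimal cost factor at recall tolerance $\delta$, unless NP = RP. The constant $\eta\le 1/3$ is fixed.**

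| Setting | Factor |
|---|---|
| Worst case over regular, simulable models; at most $r$ observations per item; copying allowed | $\Theta(\log r\cdot\log\frac1\delta)$ |
| Bayes-optimal fusion; margin $\eta$; copying allowed | $\Theta(\log\frac1\delta\cdot\log\log\frac1\delta)$ |
| Bayes-optimal fusion; margin $\eta$; false-value probabilities at least $\eta$; no copying | $\Theta(\log\frac1\delta)$ |

Finally, we note that meeting a fixed quality target requires an almost polynomial cost factor, even in the last setting, under the hypothesis stated in Section 5.1. Thus the formulation that [9] preferred on economic grounds is also far easier to approximate. Our results are theoretical, and we have not optimized the constants.

## 2. PROBLEM DEFINITION

### 2.1 Source selection

There is a set $\mathcal S$ of $N\ge2$ sources with rational costs $C(s)\ge0$. A *selection* is a set $X\subseteq\mathcal S$. It has cost $C(X)=\sum_{s\in X}C(s)$ and *recall* $R(X)\in[0,1]$, the expected fraction of items on which fusion returns the true value. Given a nondecreasing gain function $G$, the MARGINALISM problem is to maximize the profit $G(R(X))-C(X)$. As in the experiments of [9], we impose no budget. We write $\log$ for $\log_2$.

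DEFINITION 2.1. *A list of selections* $(\alpha,\delta)$-matches *a selection $O$ if some random member $X$ of the list satisfies*

$$\mathbb E\,R(X)\ge R(O)-\delta,\qquad \mathbb E\,C(X)\le\alpha\, C(O).$$

*An algorithm has* factor $\alpha$ at tolerance $\delta$ *if, with probability at least $2/3$, it outputs a list that $(\alpha,\delta)$-matches every $O$.* □

The buyer does not need to randomize, as the next statement shows.

PROPOSITION 2.2. *Suppose a list $(\alpha,\delta)$-matches $O$. For every nondecreasing convex $G$, some member of the list has profit at least $G(\max\{0,R(O)-\delta\})-\alpha C(O)$.* □

PROOF. By Jensen's inequality, the expected profit of $X$ is at least this large. □

The linear and quadratic gain models of [9] are both convex.

### 2.2 Data fusion

An *item* $D$ has a set of *observations*, and each observation $o$ has an accuracy $a_o\in[0,1]$. Each source either does not provide $D$ or *carries* exactly one of its observations. Every observation has at least one carrier. Sources that carry the same observation are copies on $D$, and fusion counts that observation once. We write $D(X)$ for the set of observations carried by $X$.

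A fusion model assigns to $D$ a function $\varphi_D$ on finite multisets of accuracies. Its value is the probability of returning the truth from observations with those accuracies. For a set $U$ of observations, $\varphi_D(U)$ denotes the value on their accuracies. We define

$$F_D(X)=\varphi_D(D(X)),\qquad R(X)=\mathbb E_D\,F_D(X).$$

Here $D$ is drawn from a distribution that we can sample in polynomial time. A sample describes providers, copying and accuracies, and need not contain the provided values. The model of [9] is the special case in which each source, independently with probability equal to its coverage, carries an observation of its own.

For concrete models, an item also has an explicit finite domain, a prior on its true value $\theta$, and a false-value distribution $Pop(v\mid\theta)$ on the values $v\neq\theta$. Given $\theta$, the observations are independent. Observation $o$ equals $\theta$ with probability $a_o$ and is otherwise drawn from $Pop(\cdot\mid\theta)$. We consider two such models. Both return nothing when there are no observations.

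- BAYES returns a value of largest posterior probability. With a uniform prior and uniform false values, it is the ACCU model of [8, 9].
- TOPVOTE applies plurality voting, with uniform tie-breaking, to the $j$ most accurate observations. It chooses $j$ before seeing the values, so as to maximize the probability of success.

An instance has *margin* $\eta>0$ if every observation of every item satisfies $a_o-(1-a_o)Pop(v\mid\theta)\ge\eta$ for all $v\ne\theta$. This is a quantitative form of the notion of a good source in [9].

## 3. PROPERTIES OF FUSION MODELS

DEFINITION 3.1. *A fusion model is* regular *if, for every item and every multiset $U$ of accuracies,*

1. *$\varphi_D(U)\le\varphi_D(U+\{a\})$ for every $a$; and*
2. *$\varphi_D(U+\{a\})\le\varphi_D(U+\{a^-,a^+\})$ whenever $a^-\le a\le a^+$.*

*It is* simulable *if, in time polynomial in the input size and $1/\xi$, we can generate a number in $[0,1]$ whose mean is within $\xi$ of $\varphi_D(U)$.* □

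Property 1 is the monotonicity introduced in [9]. Plain voting lacks it, which is why we use TOPVOTE.

THEOREM 3.2. BAYES *and* TOPVOTE *are regular and simulable.* □

PROOF. On a nonempty set of observations, BAYES is at least as accurate as every randomized decision rule. A rule may ignore an observation, which gives Property 1. For Property 2, write $a=\lambda a^-+(1-\lambda)a^+$. Read the observation of accuracy $a^-$ with probability $\lambda$, and otherwise read the one of accuracy $a^+$. Given $\theta$, the result is distributed as an observation of accuracy $a$. To simulate BAYES, sample $\theta$ and the observations and run the rule.

For voting, raising an accuracy can be coupled so that it only turns false votes into true ones. This cannot hurt the true value. Neither operation in Definition 3.1 decreases the $j$-th largest accuracy, for any $j$, so TOPVOTE is regular. To simulate it, estimate the success probability for each $j$ by sampling and take the maximum. □

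For BAYES, we cannot replace Property 2 by the assumption that a higher accuracy is always better.

EXAMPLE 3.3. *Let the domain be $\{0,1,2\}$ with prior $(.8,.2,0)$, and let a wrong observation always report $\theta+1 \bmod 3$. With one observation of accuracy $a$,* BAYES *errs with probability $\min\{.8(1-a),.2a\}$. This is $.12$ at $a=.6$ and $.14$ at $a=.7$.* □

Our bounds depend on how many observations of one item are useful. Define

$$R_r(O)=\mathbb E_D\max\{\varphi_D(U):U\subseteq D(O),\ |U|\le r\}.$$

For a regular model, $R_r(O)=R(O)$ whenever $O$ carries at most $r$ observations of each item. In particular, $R_N=R$.

LEMMA 3.4. *For* BAYES *or* TOPVOTE *with margin $\eta$, and for $\delta\le1/2$, there is $r=O(\eta^{-2}\log\frac1{\eta\delta})$ such that $R_r(O)\ge R(O)-\delta$ for every $O$.* □

PROOF. It suffices to show that voting on any $r$ observations errs with probability at most $\delta$. Fix $\theta$ and assume $(r-1)\eta\ge2$.

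If voting errs, then some observation $o$ reports a false value $v$, and $\theta$ leads $v$ by at most one vote among the other $r-1$ observations. The expected lead is at least $(r-1)\eta$. By Hoeffding's inequality, this event has probability at most $Pop(v\mid\theta)\,e^{-(r-1)\eta^2/8}$ for given $o$ and $v$. Summing over $o$ and $v$ bounds the error by $re^{-(r-1)\eta^2/8}$. □

## 4. QUALITY OF RANDOM SELECTIONS

In this section the fusion model is regular, $r\ge2$ is an integer, and $d=1200\lceil\log r\rceil$.

### 4.1 Replacing observations

For $y\in\mathbb R_{\ge0}^{\mathcal S}$, let $B(y)$ contain each source $s$ independently with probability $\min\{1,y_s\}$. Fix an item $D$, and let $z_o$ be the sum of $y_s$ over the carriers of $o$. Different observations have disjoint sets of carriers. Hence the events $o\in D(B(y))$ are independent, and each has probability at least $1-e^{-z_o}$.

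LEMMA 4.1. *Given $D$, $y$ and $r$, we can compute in polynomial time weights $u_o\in[0,1]$ with the following properties.*

*(a) $\sum_o u_oz_o\le d$.*

*(b) If a set $U$ of at most $r$ observations has $u(U):=\sum_{o\in U}u_o<1$, then $\Pr[F_D(B(y))\ge\varphi_D(U)]\ge3/4$.* □

PROOF. Call $o$ *rare* if $z_o<30$, *common* if $30\le z_o<30+\log r$, and *abundant* otherwise. Let $Y=D(B(y))$. Given $U$, define two sets.

- $U^-$ consists of all rare members of $U$ and the common members of $U\setminus Y$. We will replace these.
- $Y^+$ consists of all rare members of $Y$ and the common members of $Y\setminus U$. We call these *spares*.

Except with probability $re^{-30-\log r}\le e^{-30}$, all abundant members of $U$ lie in $Y$. In that case,

$$U\setminus U^-\subseteq Y\setminus Y^+.\tag{1}$$

Fix a linear order of the observations. We construct weights, not depending on $U$, such that if $U$ has weight less than 1, then with probability at least $0.91$,

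$$|P\cap Y^+|\ge2|P\cap U^-|\quad\text{for every prefix }P\text{ of the order}.\tag{2}$$

Abundant observations get weight 0. We prove (2) separately for the rare and the common observations.

*Rare observations.* Let $m_o$ be the sum of $z$ over the rare observations up to and including $o$. Give $o$ weight $\min\{1,250/m_o\}$ if $m_o\le250r$, and weight 0 otherwise. (If $m_o=0$, the weight is 1.) These weights are nonincreasing along the order. Their contribution to the sum in (a) is at most

$$\int_0^{250r}\min\{1,250/m\}\,dm=250(1+\ln r).$$

Let $o$ be the $j$-th rare member of $U$. Its weight is less than $1/j$, and $j\le r$, so $m_o>250j$. Let $H$ count the rare members of $Y$ up to and including position $o$. Since $1-e^{-z}\ge z/31$ for $z<30$, we have $\mathbb EH\ge8j$. Therefore

$$\Pr[H<2j]\le e^{2j}\,\mathbb Ee^{-H}\le e^{2j-(1-1/e)8j}\le e^{-3j}.$$

The sum over $j$ is less than $0.06$. Outside these events, (2) holds for the rare observations.

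*Common observations.* Put $o$ in bucket $\lfloor z_o\rfloor$. Scan the order while maintaining a *level* $m$, initially 1, and the number $n_\zeta$ of observations seen in each bucket $\zeta$. Whenever $m<4r$ and some $n_\zeta$ reaches $m2^\zeta$, do the following:

1. declare the $n_\zeta$ observations seen in that bucket to be a *block*;
2. add $4/n_\zeta$ to the weight of each of them;
3. set $m\leftarrow n_\zeta$.

As long as $m<4r$, we have $n_\zeta<m2^\zeta$ for all $\zeta$ after each step.

Let the successive levels be $m_0=1,m_1,\dots,m_h$. Block $i$ has size $m_i=m_{i-1}2^{\zeta_i}$, where $\zeta_i$ is its bucket. It contributes at most $4(\zeta_i+1)\le5\zeta_i$ to the sum in (a). Since $m_h<4r\cdot2^{30}r$, all blocks together contribute at most

$$5\log m_h\le160+10\log r.$$

We bound two kinds of counts. The first, for $i\ge1$, is the number of members of block $i$ missing from $Y$. The second, for each $i\ge0$ with $m_i<4r$, is the number of common observations missing from $Y$ in the longest prefix that ends at level $m_i$. Each count is a sum of independent indicators with mean at most

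$$m_i\sum_{\zeta\ge30}(2/e)^\zeta<m_i/2000.$$

By Chebyshev's inequality, it reaches $m_i/4$ with probability at most $(m_i/2000)/(m_i/5)^2=1/(80m_i)$. The levels grow by factors of at least $2^{30}$, so these probabilities sum to less than $0.03$. Assume that no count reaches its bound.

Consider a prefix $P$ that ends at level $m_i$. If $i=0$, no common observation of $P$ is missing from $Y$, and there is nothing to prove.

If $i\ge1$, then $P$ contains block $i$. Fewer than $m_i/4$ members of this block lie in $U$, because $U$ has weight less than 1. Fewer than $m_i/4$ are missing from $Y$. So $P$ contains at least $m_i/2$ common spares. On the other hand, $P$ contains at most $m_i/4$ common members of $U^-$. This follows from the second count if $m_i<4r$, and from $|U|\le r$ otherwise. Thus (2) holds.

*Combining two orders.* Sort the observations by accuracy, breaking ties in a fixed way. Apply the construction to this order and to its reverse. Add the two weights and cap the result at 1 to obtain $u$. Then

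$$\sum_ou_oz_o\le2(410+250\ln r+10\log r)\le d.$$

If $u(U)<1$, no member of $U$ was capped. So, with probability at least $3/4$, (1) holds and (2) holds in both directions.

Let each $o\in U^-$ request one spare at or above it in the sorted order, and one spare at or below it. Take any $i$ requests of the first kind and $j$ of the second. By (2), at least $2\max\{i,j\}\ge i+j$ spares are eligible for at least one of them. By Hall's theorem, all requests can be served by distinct spares.

By Property 2, replacing the accuracy of each $o\in U^-$ by those of its two spares does not decrease $\varphi_D$. By (1), the resulting multiset consists of the accuracies of a subset of $Y$. Property 1 now gives $\varphi_D(U)\le\varphi_D(Y)$. □

### 4.2 Marginal prices

Fix $\tau>0$ and an integer $L\ge1$. Let $\varepsilon=2^{-L}$ and

$$Q_\tau=\Big\{x\in[0,1]^{\mathcal S}:\sum_sC(s)x_s\le\tau\Big\}.$$

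For $x\in Q_\tau$ and $0\le k\le L$, a *batch of scale $k$* is a sample of $B(2^{k+1}dx)$, replaced by the empty set if its cost exceeds $2^{k+3}d\tau$. By Markov's inequality, this replacement has probability at most $1/4$.

A *chain* at $x$ is a sequence $X_0\subseteq\dots\subseteq X_L$ built from independent batches. The set $X_0$ is the union of $L$ batches of scale 0. For $k\ge1$, the set $X_k$ is the union of $X_{k-1}$ and one batch of scale $k$. Every chain satisfies $C(X_k)\le8d\tau(L+2^{k+1})$.

Let $\kappa\in\{1,\dots,L\}$ be an independent index with $\Pr[\kappa\ge k]=2^{1-k}$. For every fixed chain,

$$\mathbb E_\kappa\,C(X_\kappa)\le8d\tau(3L+2)\le40dL\tau.\tag{3}$$

Define $\Psi(x)=\mathbb E\,R(X_\kappa)$, where the expectation is over both the chain and $\kappa$.

For an item $D$, let $u^k$ be the weights of Lemma 4.1 for $y=2^{k+1}dx$. We also view $u^k$ as a vector on sources: a source receives the weight of the observation it carries, or 0 if it carries none. Lemma 4.1(a) gives

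$$u^k\cdot x\le2^{-k-1}.\tag{4}$$

Let $\Delta_k=\mathbb E[F_D(X_k)-F_D(X_{k-1})]\ge0$ be the marginal gain of batch $k$ on $D$. Our *prices* charge these gains to the sources according to the weights:

$$p_D=u^L+2\sum_{k=1}^L\Delta_k\,u^{k-1},\qquad p(x)=\mathbb E_D\,p_D.\tag{5}$$

They satisfy an inequality of the kind that the gradient of a concave relaxation would provide.

LEMMA 4.2. *For every $x\in Q_\tau$ and every selection $O$ with indicator vector $\mathbf 1_O$,*

$$R_r(O)\le\Psi(x)+p(x)\cdot(\mathbf 1_O-x)+2\varepsilon.\qquad\square$$

PROOF. Fix $D$, a set $U\subseteq D(O)$ with $|U|\le r$, and a threshold $t\in[0,\varphi_D(U)]$. Let $q_k=\Pr[F_D(X_k)\ge t]$, which is nondecreasing in $k$. We claim that

$$1\le q_0+\varepsilon+u^L(U)+2\sum_{k=1}^L(q_k-q_{k-1})\,u^{k-1}(U).\tag{6}$$

If $u^L(U)\ge1$, this is immediate. Otherwise, let $j$ be the least index with $u^j(U)<1$. By Lemma 4.1(b), a batch of scale $j$ alone has $F_D\ge t$ with probability at least $3/4-1/4=1/2$.

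If $j=0$, then $q_0\ge1-2^{-L}$, and (6) follows. If $j\ge1$, independence and monotonicity give $1-q_j\le(1-q_0)/2$. Equivalently, $2(q_j-q_0)\ge1-q_0$. Since $u^{k-1}(U)\ge1$ for all $k\le j$, (6) follows again.

Integrate (6) over $t\in[0,\varphi_D(U)]$. All terms on the right are nonnegative, so we may extend their integrals to $[0,1]$. Each member of $U$ has a carrier in $O$, so $u^k(U)\le u^k\cdot\mathbf 1_O$. We obtain

$$\varphi_D(U)\le\mathbb E\,F_D(X_0)+\varepsilon+p_D\cdot\mathbf 1_O.$$

By (4),

$$\mathbb E\,F_D(X_0)+p_D\cdot x\le\mathbb E\,F_D(X_0)+\sum_{k=1}^L2^{1-k}\Delta_k+\varepsilon=\mathbb E\,F_D(X_\kappa)+\varepsilon.$$

Combine the two inequalities, maximize over $U$, and average over $D$. □

## 5. SOURCE SELECTION

### 5.1 Complexity results

THEOREM 5.1. *Assume* NP ≠ RP. *Fix an integer $r\ge2$ and a tolerance $\delta>0$ smaller than an absolute constant. Every randomized polynomial-time algorithm has factor*

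*(a) $\Omega(\log r\cdot\log\frac1\delta)$ for some regular, simulable model with at most $r$ observations per item;*

*(b) $\Omega(\log\frac1\delta\cdot\log\log\frac1\delta)$ for* ACCU *on binary items with margin $1/3$;*

*(c) $\Omega(\log\frac1\delta)$ for* ACCU *on binary items with margin $1/3$ and no copying.*

*The implied constants are absolute.* □

We reduce from Label Cover, following Feige's approach to coverage problems [11]. An instance is a biregular bipartite graph on $V_1\cup V_2$, with alphabets $\Sigma_1,\Sigma_2$ and a map $\pi_{vw}:\Sigma_1\to\Sigma_2$ for each edge. A labeling satisfies the edge $vw$ if $\pi_{vw}$ sends the label of $v$ to that of $w$. For every $\xi>0$ there are constant-size alphabets for which it is NP-hard to distinguish the following cases [11, 17].

- YES: some labeling satisfies all edges.
- NO: every labeling satisfies at most a fraction $\xi$ of the edges.

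Create a source $(i,v,\lambda)$ of cost $1/(r|V_1|)$ for each $i\in\mathbb Z_r$, $v\in V_1$ and $\lambda\in\Sigma_1$. A random *$q$-item* has observation set $\mathbb Z_r$ and is generated as follows.

1. Choose a *star*: a uniform $w\in V_2$ and independent uniform neighbors $v_0,\dots,v_{r-1}$ of $w$.
2. Independently for each $b\in\Sigma_2$, make $b$ active with probability $q$, and choose a uniform shift $t_b\in\mathbb Z_r$.
3. Source $(i,v_i,\lambda)$ carries observation $i+t_b$ if $b=\pi_{v_iw}(\lambda)$ is active. All other sources carry nothing.

For a selection $X$, let $n$ be the number of its sources of the form $(i,v_i,\lambda)$. This number depends only on the star, and biregularity gives $\mathbb En=rC(X)$.

LEMMA 5.2. *In the YES case, some selection of cost 1 carries all $r$ observations of a $q$-item with probability $q$, for every $q$.*

*In the NO case, fix $X$ and $T$. Outside a set of stars of probability at most $r^2T^2\xi$, the following holds whenever $n\le T$. Given the star, $D(X)$ is the result of at most $n$ independent draws. Each draw yields each observation with probability $q/r$, and yields nothing with probability $1-q$.* □

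PROOF. In the YES case, select $(i,v,\lambda)$ whenever $\lambda$ is the label of $v$ in a satisfying labeling. All selected labels in a star project to the same $b$. If $b$ is active, the selected sources carry all of $\mathbb Z_r$.

In the NO case, let $\Lambda_i(v)=\{\lambda:(i,v,\lambda)\in X\}$. Say that positions $i\ne j$ *collide* if $n\le T$ and the projections of $\Lambda_i(v_i)$ and $\Lambda_j(v_j)$ to $w$ intersect.

Label each $v\in V_1$ by a uniform member of $\Lambda_i(v)$. Label each $w\in V_2$ by choosing a uniform neighbor $v'$ and projecting a uniform member of $\Lambda_j(v')$. Use arbitrary labels when a list is empty. The expected fraction of satisfied edges is at least $\Pr[i,j\text{ collide}]/T^2$. So some pair collides with probability at most $r^2T^2\xi$.

If $n\le T$ and no pair collides, each projected label $b$ comes from only one position $i$. It therefore contributes exactly one of the stated draws. □

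PROOF OF THEOREM 5.1. Fix $L\ge3$ and let $Z=2^{L+1}-2$. Generate an item by choosing $l\in\{1,\dots,L\}$ with probability $2^l/Z$ and then drawing a $2^{-l}$-item. Let $\Gamma(X)$ be the probability that $X$ carries all $r$ observations. For constant $r$, $L$ and $\xi$, the distribution has polynomial support, so $\Gamma$ is computable in polynomial time. In the YES case, some $O$ has $C(O)=1$ and $\Gamma(O)=L/Z$.

In the NO case, set $T=\lceil rZ\ln r\rceil$. Consider a non-exceptional star with $1\le n\le T$. Bin occupancies are negatively associated [10]. Hence the probability of obtaining all observations of a $q$-item is at most

$$\big(1-(1-q/r)^n\big)^r\le\big(1-e^{-2qn/r}\big)^r.$$

Put $s_l=2^{1-l}n/r$. Averaged over $l$, this probability is at most

$$\frac{2n}{rZ}\sum_{l=1}^L\frac{(1-e^{-s_l})^r}{s_l}.$$

The $s_l$ form a geometric sequence with ratio $1/2$. The terms with $s_l\ge\frac12\ln r$ therefore sum to at most $4/\ln r$. Each other term is at most $s_l(1-r^{-1/2})^{r-2}$, so those terms sum to at most

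$$(\ln r)\,e^{-(r-2)/\sqrt r}\le3/\ln r.$$

The last step uses $\ln^2r\le r$, $re^{-\sqrt r}\le4/e^2$ and $e^{2/\sqrt r}\le e^{\sqrt2}$.

The conditional probability is thus at most $14n/(rZ\ln r)$. This bound is trivial when $n=0$ or $n>T$. Averaging over stars shows that, in the NO case, every $X$ satisfies

$$\Gamma(X)\le\frac{14\,C(X)}{Z\ln r}+r^2T^2\xi.\tag{7}$$

Choose $\xi$ so that the last term is at most $1/Z$. Suppose that in the YES case an algorithm finds a list with a random member satisfying $\mathbb E\,\Gamma\ge(L-1)/Z$ and $\mathbb E\,C\le\alpha$. If $\alpha<(L-2)(\ln r)/14$, some member violates (7). We can detect this, and so decide Label Cover with one-sided error. Hence any such algorithm has

$$\alpha\ge(L-2)(\ln r)/14.\tag{8}$$

(a) Let $\varphi_D(U)$ be 1 if $|U|\ge r$, and 0 otherwise. This describes correct observations and a policy of publishing a value only after $r$ independent confirmations. The model is regular and simulable, and $R=\Gamma$. Take $L=\lfloor\log(1/\delta)\rfloor-1$. Then $\delta\le1/Z$, and (8) applies.

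(b) Give each of the $r$ observations accuracy $2/3$. Add a free source that has its own observation of every item, with accuracy $a$ defined by $a/(1-a)=\frac34\cdot2^r$. ACCU overrules the free source exactly when all $r$ other observations are present and contradict it. Having all of them therefore raises the accuracy by

$$\beta=(1-a)(2/3)^r-a\,3^{-r}=\tfrac14(1-a)(2/3)^r\ge\tfrac14\,3^{-r}.$$

So $R(X)\le a+\beta\,\Gamma(X)$, with equality if $X$ contains the free source. For this part choose $r=L=\lfloor\log_6(1/(8\delta))\rfloor$. Then $\delta\le\beta/Z$, and (8) applies.

(c) This is essentially the hardness of maximum coverage [11]. Use 1-items with $r=2$. Give each carrier of observation 0 its own observation of accuracy 1, and delete observation 1. In the YES case, cost 1 buys recall 1. In the NO case, for suitable constants $T$ and $\xi$, Lemma 5.2 and Jensen's inequality give

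$$R(X)\le\mathbb E[1-2^{-n}]+2^{-T}+4T^2\xi\le1-4^{-C(X)}+\delta.$$

If all members of a list satisfy this inequality, then expected cost at most $\alpha$ yields expected recall at most $1-4^{-\alpha}+\delta$. As before, an algorithm with $\alpha<\log_4(1/(2\delta))$ would decide Label Cover. □

Part (a) also explains why we measure the loss in units of cost. For the linear gain $G(R)=(Z\ln r/14)R$, the YES case has profit at least $(L\ln r)/14-1$. In the NO case, (7) makes every profit smaller than any prescribed positive constant. So no constant fraction of the optimal profit can be guaranteed for regular models.

We next compare MARGINALISM with a fixed quality target. The Almost Exponential Time Hypothesis (Almost-ETH) states that 3SAT on $n$ variables cannot be decided in time $O(2^{n^{1-c}})$ for any $c>0$. Under it, Manurangsi [16, Theorem 1] shows that for every $c\in(0,1)$, no polynomial-time algorithm distinguishes $n$-vertex graphs that have a $k$-clique from those in which every $k$ vertices span at most $\rho\binom k2$ edges, where $\rho=2^{-(\log n)^{1-c}}$.

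PROPOSITION 5.3. *Assume Almost-ETH and fix $c'\in(0,1)$. Given an attainable target $R^*$ and a tolerance $\delta$, no deterministic algorithm running in time polynomial in the input size and $1/\delta$ always finds one selection of recall at least $R^*-\delta$ whose cost is at most $2^{(\log N)^{1-c'}}$ times the least cost of reaching $R^*$. This holds for* ACCU *on binary items with margin $1/3$ and no copying.* □

PROOF. Take a graph with edge set $E$, where we may assume $k\ge2$ and $|E|\ge\binom k2$. Make each vertex a source of cost 1, and add one free source. Make each edge an item as in Example 1.1, with its endpoints as the paid sources. If $X$ spans $e(X)$ edges, then $R(X)\le\frac34+e(X)/(36|E|)$, with equality if $X$ contains the free source.

Set $\delta=\binom k2/(72|E|)$ and $R^*=\frac34+2\delta$. A $k$-clique reaches $R^*$ at cost $k$. Reaching $R^*-\delta$ requires $\frac12\binom k2$ edges.

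In the sparse case, averaging over $k$-subsets shows that at most $\lambda k$ vertices, where $\lambda\ge1$, span at most $2\rho\lambda^2\binom k2$ edges. So the required cost is at least $k/(2\sqrt\rho)$. Take $c<c'$. □

The same instances show that convexity matters. Consider a gain that jumps from 0 to $\lambda k$ at recall $R^*-\delta$, where $\lambda>\alpha$. For this gain, the conclusion of Proposition 2.2 would give a selection that reaches $R^*-\delta$ at cost less than $\lambda k$. This is consistent with the experiments of [9], where the step gain was much harder to optimize than the other two.

### 5.2 Solving MARGINALISM

We apply online projected gradient ascent [23] with the prices (5) in place of gradients. Algorithm 1 describes one run.

**Algorithm 1: PRICEASCENT$(\tau,r,L)$**

1. Set $\varepsilon=2^{-L}$, $T=(3LN/\varepsilon)^2$, $h=1/(3L\sqrt T)$ and $x_1=0$.
2. For $t=1,\dots,T$:
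   - Sample an item $D$ and, independently, a chain at $x_t$.
   - Compute $u^0,\dots,u^L$ by Lemma 4.1.
   - Simulate each $F_D(X_k)$ with bias at most $\varepsilon/(4LN)$, obtaining $f_k\in[0,1]$.
   - Set $\hat p_t=u^L+2\sum_{k=1}^L(f_k-f_{k-1})u^{k-1}$.
   - Let $x_{t+1}$ be the Euclidean projection of $x_t+h\hat p_t$ onto $Q_\tau$.
3. Choose $t\in\{1,\dots,T\}$ uniformly, and return a fresh chain at $x_t$.

THEOREM 5.4. *Let the fusion model be regular and simulable, and let $\delta_0\in(0,1/2]$. In randomized time polynomial in the input size and $1/\delta_0$, we can compute an ordering of $\mathcal S$ that has the following property with probability at least $0.99$. For every selection $O$, every integer $r\ge2$ and every $\delta\in[\delta_0,1/2]$, there is a random prefix $P$ of the ordering with*

$$\mathbb E\,R(P)\ge R_r(O)-\delta,\qquad\mathbb E\,C(P)\le O\big(\log r\cdot\log\tfrac1\delta\big)\cdot C(O).$$

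*The implied constant is absolute.* □

PROOF. *One run.* Fix $(\tau,r,L)$, and let $O^*$ maximize $R_r$ among the selections of cost at most $\tau$. Then $x^*=\mathbf 1_{O^*}\in Q_\tau$. Each entry of $\hat p_t$ has absolute value at most $3L$. Projection does not increase the distance to $x^*$, so

$$\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2h\,\hat p_t\cdot(x^*-x_t)+9h^2L^2N.$$

Summing over $t$ gives

$$\frac1T\sum_t\hat p_t\cdot(x^*-x_t)\le\frac{N}{2hT}+\frac{9hL^2N}{2}=\frac{3LN}{\sqrt T}=\varepsilon.$$

Given $x_t$, the mean of $\hat p_t$ differs from $p(x_t)$ by at most $\varepsilon/N$ in each entry. Lemma 4.2 therefore yields

$$\mathbb E\,\frac1T\sum_t\Psi(x_t)\ge R_r(O^*)-4\varepsilon.$$

Define the *value* of a chain as $\mathbb E_\kappa R(X_\kappa)\in[0,1]$. The returned chain has expected value at least $R_r(O^*)-4\varepsilon$. A random variable in $[0,1]$ is at least its mean minus $\varepsilon$ with probability at least $\varepsilon$. So, with probability at least $\varepsilon$, the value is at least $R_r(O^*)-5\varepsilon$. Call such a run *successful*.

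*The pool.* If all costs are zero, any ordering works. Otherwise, let $c_0$ be the least positive cost, and let $J=\lceil\log(C(\mathcal S)/c_0)\rceil$ and $L_0=\lceil\log(6/\delta_0)\rceil$. Consider all triples with

$$\tau\in\{c_0,2c_0,\dots,2^Jc_0\},\qquad2\le r\le N,\qquad1\le L\le L_0.$$

There are polynomially many triples. With polynomially many runs for each, every triple has a successful run with probability at least $0.995$.

Form a pool consisting of the empty set and all sets in all returned chains. Estimate the recall of each pool member by sampling. With probability at least $0.995$, all estimates are within $2^{-L_0-1}$ of the true recall. Assume that both of these events occur.

*The ordering.* For $0\le j\le J$, let $W_j$ be the pool member of highest estimated recall among those of cost at most $2^jc_0$. List the free sources first, then the sources of $W_0,W_1,\dots,W_J$, and then all remaining sources. Skip repetitions.

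For every pool member $X$, some prefix has cost at most $4C(X)$ and recall at least $R(X)-2^{-L_0}$. If $C(X)=0$, take the free sources. Otherwise, take the prefix ending with $W_j$, for the least $j$ with $C(X)\le2^jc_0$. Its cost is at most $2^{j+1}c_0\le4C(X)$, and by monotonicity its recall is at least $R(W_j)$.

*The guarantee.* Let $O$, $r$ and $\delta$ be given. We may assume $r\le N$. If $C(O)=0$, the prefix of free sources suffices. Otherwise, choose a listed $\tau\in[C(O),2C(O)]$ and let $L=\lceil\log(6/\delta)\rceil$.

Take a successful chain for $(\tau,r,L)$, draw $\kappa$, and replace $X_\kappa$ by its prefix. The expected recall is at least $R_r(O)-6\varepsilon\ge R_r(O)-\delta$. By (3), the expected cost is at most $320\,dL\,C(O)$. □

COROLLARY 5.5. *Let the fusion model be regular and simulable.*

*(a) If every item has at most $r$ observations, factor $O(\log r\cdot\log\frac1\delta)$ is achievable at every tolerance $\delta\le1/2$, in time polynomial in the input size and $1/\delta$. One may always take $r=N$.*

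*(b) For* BAYES *and* TOPVOTE *with a fixed margin $\eta$, factor $O_\eta(\log\frac1\delta\cdot\log\log\frac1\delta)$ is achievable at every tolerance $\delta\le1/4$, in the same time. It does not depend on the numbers of sources, items or false values.*

*(c) With probability at least $0.99$, the ordering of Theorem 5.4 has the following property. Let $G$ be nondecreasing and convex with slope at most $\gamma$. Let $O$ carry at most $r$ observations of each item, and suppose $\gamma\delta_0\le C(O)\le\gamma/2$. Then some prefix has profit at least*

$$G(R(O))-O\big(\log r\cdot\log(\gamma/C(O))\big)\cdot C(O).\qquad\square$$

PROOF. Part (a) holds because $R_r=R$. For (b), apply Theorem 5.4 and Lemma 3.4, each with tolerance $\delta/2$. For (c), take $\delta=C(O)/\gamma$ in Theorem 5.4 and apply Proposition 2.2. □

## 6. EXTENSION FOR INDEPENDENT SOURCES

Without copying, an observation with $z_o\ge1$ is selected with certainty. For BAYES this allows us to remove the factor $\log\log\frac1\delta$.

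THEOREM 6.1. *Fix $\eta\in(0,1/2]$. Consider* BAYES *on instances with margin $\eta$, no copying, and $Pop(v\mid\theta)\ge\eta$ for all $v\ne\theta$. For $\delta\le1/2$, we can compute an ordering whose prefixes achieve factor $O_\eta(\log\frac1\delta)$ at tolerance $\delta$, in randomized time polynomial in the input size and $1/\delta$.* □

Define the *strength* of an observation as $w_o=\lceil\log\frac1{1-a_o}\rceil\in\{1,2,\dots,\infty\}$. Write $w(U)$ for the total strength of a set $U$.

LEMMA 6.2. *Under the assumptions of Theorem 6.1, there is $M=M(\eta)$ such that $w(U')\ge Mw(U)$ implies $\varphi_D(H\cup U')\ge\varphi_D(H\cup U)$ for every $H$ disjoint from $U\cup U'$.* □

PROOF. We may assume that $U\ne\emptyset$ and $w(U')<\infty$. We show that the values of $U$ can be simulated from those of $U'$, in the sense of Blackwell [3].

Let $W$ be the stochastic matrix whose row $\theta$ is the joint distribution of the values of $U$. Observation $o$ reports each value with probability at least $\eta2^{-w_o}$. So every entry of $W$ is at least $(\eta/2)^{w(U)}$.

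Under two different true values, the distributions of one observation are at total variation distance $t\ge\max\{\eta,2a_o-1\}$. The square of their Bhattacharyya coefficient is therefore at most

$$1-t^2\le\min\{1-\eta^2,\,2^{3-w_o}\}\le b^{2w_o},$$

where $b^2=\max\{(1-\eta^2)^{1/6},2^{-1/2}\}<1$. To check the last inequality, consider $w_o\le6$ and $w_o>6$ separately.

There are at most $1/\eta$ false values. By a union bound, maximum-likelihood decoding from $U'$ errs with probability at most $\nu=b^{w(U')}/\eta$ under every $\theta$. Choose $M$ with $b^M\le\eta^2/8$. Then $4\nu\le(\eta/2)^{w(U)}$.

Let $A$ be the square stochastic matrix that maps $\theta$ to the decoded value. In the maximum row-sum norm, $\|I-A\|\le2\nu\le1/2$. Hence $A$ is invertible and $\|A^{-1}-I\|\le4\nu$. It follows that $A^{-1}W$ has nonnegative entries. Its rows sum to 1.

Decoding from $U'$ and then applying $A^{-1}W$ thus produces exactly the distribution $W$. BAYES on $H\cup U'$ is at least as accurate as the rule that performs this simulation and then runs BAYES on $H\cup U$. □

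PROOF OF THEOREM 6.1. Sections 4.2 and 5.2 use the weights only through Lemma 4.1(a) and (b). It therefore suffices to prove that lemma, for sets $U$ of any size, with $d=2\lambda$, where $\lambda=\max\{16,2M\}$.

Call $o$ *light* if $z_o<1$. A light observation is selected with probability exactly $z_o$. All other observations are always selected, and we give them weight 0. There are three cases.

If the light observations have total $z$ at most $2\lambda$, give each of them weight 1. Then $u(U)<1$ means that $U$ has no light member, so all of $U$ is selected.

Otherwise, if the light observations of accuracy 1 have total $z$ at least $\lambda$, use weight 0 throughout. One of them is selected with probability at least $1-e^{-\lambda}$, and fusion is then always correct.

In the remaining case, define

$$\mu(\sigma)=\sum_{o\text{ light}}z_o\min\{1,w_o/\sigma\}.$$

We have $\mu(1)>2\lambda$, $\mu(2\sigma)\ge\mu(\sigma)/2$ and $\lim_{\sigma\to\infty}\mu(\sigma)<\lambda$. By repeated doubling, we find $\sigma$ with $\lambda\le\mu(\sigma)\le2\lambda$. Set $u_o=\min\{1,w_o/\sigma\}$ for light $o$. This satisfies (a).

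If $u(U)<1$, the light part of $U$ has strength less than $\sigma$. The total weight of the selected light observations has mean $\mu(\sigma)$ and variance at most $\mu(\sigma)$. By Chebyshev's inequality, it is at least $\lambda/2\ge M$ with probability at least $1-4/\lambda\ge3/4$. Their strength is then at least $M\sigma$. Apply Lemma 6.2 with $H$ equal to the non-light part of $U$, and then apply monotonicity. This proves (b). □

Theorem 5.1, Corollary 5.5 and Theorem 6.1 together establish Table 1.

## 7. RELATED WORK

The MARGINALISM problem and monotonicity of fusion are due to Dong, Saha and Srivastava [9]. They list source dependence and quality that varies within a source among their open directions. ACCU and copy detection come from [8]. Later guarantees for selecting sources in data integration concern coverage-like objectives [14, 18]. Jury selection studies a single decision under a budget [5, 22]. Work on selecting sources for hypothesis testing obtains greedy guarantees from submodular or weakly submodular formulations [2, 21]. We know of no earlier guarantee of the form of Theorem 5.4 for fusion recall itself.

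For a monotone submodular gain, one can obtain a fraction $1-e^{-\beta}$ of the gain of any set while being charged $\beta$ times its cost, and this is optimal; see [20] and [4]. This corresponds to a factor $\ln(1/\delta)$. Theorem 6.1 attains the same order without submodularity. The extension to weakly submodular gains [12] is vacuous here, because Example 1.1 has submodularity ratio zero.

Barman, Fawzi and Fermé [1] treat gains that are concave in the number of times an item is covered. Shi et al. [19] give bicriteria algorithms for covering a fraction of the items a required number of times. Every nondecreasing $[0,1]$-valued function of the number of observations is regular, so Theorem 5.4 applies to the profit versions of both kinds of objective.

Several of our tools have precedents. Rounding at a random scale resembles threshold rounding for the Lovász extension [15]. Treating nearly certain elements separately is the idea behind knapsack-cover inequalities [6]. Logarithmically many prefix conditions are used for symmetric norms in [7]. Merging solutions by doubling their cost is standard in incremental approximation [13]. Our Label Cover reduction follows [11] and [1], and adds the mixture of scales that makes the two logarithms multiply. Proposition 5.3 is a direct application of [16].

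## 8. CONCLUSIONS AND RESEARCH AGENDA

Marginalism can be applied with a guarantee even though fusion lacks diminishing returns. For regular, simulable fusion models with known accuracies and copying, one efficiently computable ordering serves all nondecreasing convex gains. Its cost factor is optimal up to a constant unless NP = RP. Several questions remain.

*Weak sources.* For BAYES without a margin or copying, the optimal factor lies between $\Omega(\log\frac1\delta)$ and $O(\log N\cdot\log\frac1\delta)$. We do not know whether it must depend on $N$.

*Richer error models.* Regularity relies on describing each observation by one number. Source-specific confusion matrices and uncertain copying need a different replacement argument.

*Practical variants.* Our constants and running time are large. The prices (5) are simple to sample, and it remains to be tested whether they improve existing heuristics on real data.
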